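# The communication complexity of local Stackelberg equilibrium seeking in aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication a leader needs to compute an exact local Stackelberg equilibrium of an aggregative game with $N$ box-constrained followers, a $d$-dimensional aggregate and coupling constraints. The answer is $N^{1-\Theta(1/d)}$ bits. First, we design a semi-decentralized algorithm that uses $\tilde O(N^{d/(d+1)})$ bits and requires no constraint qualification. Then, we show that every protocol needs $N^{1-O(1/d)}$ bits. For each $\varepsilon>0$, a lower bound of order $N^{1-\varepsilon}$ holds even for linear-quadratic games of fixed dimension with two leader variables, well-conditioned followers and a single stationary point, which is regular and globally optimal. Thus, local equilibria are cheaper than global ones, which need $\Omega(N)$ bits, but their cost necessarily grows polynomially with the population.

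## I. Introduction

Aggregative games describe large populations whose members interact through totals, such as the load on a power grid. They are attractive in control because a coordinator can steer the population to an equilibrium by broadcasting prices and measuring aggregate responses [2]. One round of this semi-decentralized exchange costs almost the same for any population size.

Fabiani, Tajeddini, Kebriaei and Grammatico [1] asked for a scalable method of this kind for Stackelberg games, where a leader optimizes over the equilibria of the followers. Since that problem is nonconvex, they aimed at a *local Stackelberg equilibrium* (ℓ-SE), approached through a regularized mathematical program with complementarity constraints (MPCC). Later methods use hypergradients [3], [4] or randomized smoothing [5]. These works obtain cheap iterations and asymptotic or approximate stationarity guarantees. They leave open how the total communication needed to reach an ℓ-SE depends on $N$.

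Computational complexity results for local bilevel optimization [6], [7] do not settle this question, since in fixed dimension the linear-quadratic games below are solvable in polynomial time once their data are collected. Communication lower bounds are known for Nash equilibria of finite games [8], [9]. The closest work is that of Babichenko, Dobzinski and Nisan [10], on local search for a sum of two private functions on a graph. Their inputs contain a value for every vertex. On graphs of bounded degree, Aldous's algorithm [11] limits such lower bounds to about the square root of the input size. Conversely, our games have up to order $N^d$ pieces, so that algorithm gives about $N^{d/2}$ evaluations. For $d\ge2$, this is no better than polling every follower.

This paper improves on both sides. Its contributions are as follows:

- We compute an exact ℓ-SE with $\tilde O(N^{d/(d+1)})$ bits, for any continuous leader cost and linear coupling constraints. The algorithm combines sampling and descent, as in [11], and its analysis uses spread set families, as in [12] (§III).
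- We prove a lower bound of $N^{1-O(1/d)}$ bits, and one of $N^{1-O(d^{-1/3})}$ bits for linear-quadratic games with a unique, regular stationary point (§IV).
- We show that $\Omega(N)$ bits are needed if one asks for a global equilibrium, or if the followers do not share a fixed number of prices (§V).

The lower bound hides a valley in the cost of the leader, an idea from [13], [14]. To pass the square-root limit, we store the valley in a Bloom filter [15], so that a few followers encode a much larger landscape. This is similar in spirit to hardness condensation [16]. We also use the hashing recursion of [17] and the lifting theorem of [18].

### Notation

We write $z^+=\max\{z,0\}$, and logarithms are in base two. An *$L$-bit number* is a multiple of $2^{-L}$ of absolute value at most $2^L$. The symbol $\tilde O$ hides factors polynomial in $d$, $L$ and $\log N$. A point $y$ is *Clarke stationary* for a locally Lipschitz function $\varphi$ on a convex set $\mathcal Y$ if $0\in\partial\varphi(y)+\mathcal N_{\mathcal Y}(y)$. Every local minimizer is Clarke stationary [20].

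## II. Mathematical setup

### A. Stackelberg game in aggregative form

The leader chooses $y\in\mathcal Y_0\subset\mathbb R^{n_0}$. There are $d\le N$ markets, for instance time slots. Follower $i\in\{1,\dots,N\}$ belongs to market $j(i)$ and chooses $x_i\in[0,w_iu_i]$. The aggregate $s\in\mathbb R^d$ has entries $s_j=\sum_{i:j(i)=j}x_i$ and must satisfy $As\le b$. The cost of follower $i$ is

$$
J_i=\frac{x_i^2}{2w_i}+\big(\Pi_{j(i)}(y,s)-c_i\big)x_i,
$$

and the cost of the leader is $J_0(y,s)$. A follower with separable costs and box constraints in several markets counts as several scalar followers. This covers the vehicle charging game in [1, §IV].

The followers take the aggregate as given, which is the form of the KKT system in [1]. In our lower bounds no follower affects its own price, so these bounds also apply to Nash followers. The response to a price $z$ and the demand of market $j$ are

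$$
x_i(z)=w_i\min\{(c_i-z)^+,u_i\},\qquad S_j(z)=\sum_{i:j(i)=j}x_i(z). \tag{1}
$$

A pair $(y,x)$ is *feasible* if $y\in\mathcal Y_0$ and $x$ is a variational equilibrium. That is, $x_i=x_i(\pi_{j(i)})$ for some $\pi$ and $\lambda$ with

$$
\pi=\Pi(y,s)+A^\top\lambda,\qquad s_j=S_j(\pi_j)\ \ \forall j,\qquad 0\le\lambda\perp b-As\ge0. \tag{2}
$$

**Definition 1.** A feasible pair is an ℓ-SE if it minimizes $J_0$ among the feasible pairs in some neighborhood. It is a Stackelberg equilibrium (SE) if it minimizes $J_0$ among all feasible pairs. □

**Standing Assumption 1.** The set $\mathcal Y_0$ is compact, and $\Pi$ and $J_0$ are continuous. These objects, together with $A$, $b$ and $j(\cdot)$, are public. The parameters $w_i,u_i>0$ and $c_i$ are $L$-bit numbers known to follower $i$, where $L\ge\log N$. □

We call the game *linear-quadratic* if $\mathcal Y_0$ is a box, $\Pi(y,s)=C_0y+Cs$ and $J_0=y^\top Ds$. These costs are a special case of those in [1]. Replacing the followers by their KKT conditions gives an MPCC. It satisfies the *MPCC-LICQ* at a point if the gradients of the active constraints, excluding the complementarity products, are linearly independent.

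### B. Semi-decentralized protocols

In each round, the leader broadcasts a message and a word length $\nu$. Each follower computes an integer from its index, its data, the past broadcasts and shared random bits. The leader receives the sum of these integers modulo $2^\nu$. The round costs $\nu$ bits plus the length of the broadcast.

Local computation and the announcement of the final answer are free. Polling all followers costs $O(NL)$ bits. As in [1], the search starts from a feasible point.

**Standing Assumption 2.** The leader knows an equilibrium price vector $\pi^0$ for a public strategy $y^0$. □

## III. Local Stackelberg equilibrium seeking via random sampling

### A. A two-layer algorithm

The distinct breakpoints $c_i$ and $c_i-u_i$ of market $j$ divide the real line into closed intervals, which we call *slabs*. The function $S_j$ is affine on each slab. To *read* a slab is to learn its endpoints and this affine function.

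List the breakpoints of a market in increasing order, with multiplicity. The *rank* of a slab is the number of breakpoints at or to the left of its left endpoint. There are at most $2N+d\le3N$ possible ranks over all markets. Reading slabs is the inner layer of the algorithm.

**Lemma 1.** With $O(L^2)$ bits, the leader can read the slab of a given rank, or learn that there is none. At the same cost, it can read a slab containing a given price, or a neighbor of a known slab. □

*Proof.* One sum counts the breakpoints below a broadcast grid value. Binary search on the grid $2^{-L}\mathbb Z$ therefore finds any order statistic in $O(L)$ rounds of $O(L)$ bits. This gives the endpoints for a given rank, and two more sums give the slope and intercept. In the other two cases, one counting query gives the rank. ■

A *box* $B$ consists of one slab from each market. We view it both as a set of $d$ slabs and as their Cartesian product. Let $\operatorname{val}(B)$ be the minimum of $J_0(y,s)$ over $y\in\mathcal Y_0$ and the solutions of (2) with $\pi\in B$. It is $+\infty$ if there are none.

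The minimum is attained whenever there is a solution. Indeed, the conditions say that $(\Pi(y,s),s)$ belongs to a finite union of polyhedra, and both $y$ and $s$ are bounded. A box is *known* if all its slabs have been read, in which case the leader can compute its value.

Set

$$
\Lambda=(N\log N)^{1/(d+1)},\qquad \epsilon=4d/\Lambda,\qquad m=\lceil(d+1)\log(2N+2)\rceil .
$$

An *$\epsilon$-sample* contains each slab independently with probability $\epsilon$. The leader draws one by sampling ranks. If $\epsilon\ge1$, it simply reads every slab.

> **Algorithm 1: Two-layer sampling computation of an ℓ-SE**
>
> **Initialization:** Read a box containing $\pi^0$. Draw and read $m$ independent $\epsilon$-samples.
>
> **Iteration ($k\in\mathbb N$):**
>
> (S1) Choose a known box $B^k$ of least value, and a minimizer $(y^k,s^k)$ in it.
>
> (S2) In each market, read the two slabs on either side of the slab of $B^k$, if they exist and are unread.
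>
> (S3) If no known box has value below $\operatorname{val}(B^k)$, return $(y^k,s^k)$ and its price vector.

### B. Convergence analysis

First, we show that the output is always correct. Then, we bound the number of iterations by showing that a long run would have been cut short by the initial samples.

**Lemma 2.** Algorithm 1 terminates at an ℓ-SE. □

*Proof.* The values $\operatorname{val}(B^k)$ are finite and strictly decreasing, so the algorithm terminates. Consider the last iteration and the sets $I_j=\{z:S_j(z)=s_j^k\}$.

The function $S_j$ is nonincreasing, and strictly decreasing on at least one side of each breakpoint. Hence $I_j$ is a point or a single slab. It meets the slab of $B^k$, so the slabs known after (S2) cover a neighborhood of $I_j$. By monotonicity, they contain every $z$ for which $S_j(z)$ is close enough to $s_j^k$.

Thus, every feasible pair near the output has its prices in a known box, whichever multiplier $\lambda$ supports it. Its cost is at least $\operatorname{val}(B^k)$. ■

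**Lemma 3.** Let $\epsilon<1$, and let $\mathcal W$ be a nonempty family of sets of slabs, all of size $d'\le d$. Suppose that each nonempty set $Z$ is contained in at most a fraction $(2/\Lambda)^{|Z|}$ of its members. Then an $\epsilon$-sample contains a member of $\mathcal W$ with probability greater than $1/2$. □

*Proof.* Let $X$ count the members contained in the sample, so $\mathbb EX=|\mathcal W|\epsilon^{d'}$. Grouping pairs of members by their intersection gives

$$
\frac{\mathbb EX^2}{(\mathbb EX)^2}
=\frac1{|\mathcal W|^2}\sum_{W,W'\in\mathcal W}\epsilon^{-|W\cap W'|}
\le\Big(1+\frac{2}{\Lambda\epsilon}\Big)^{d'}\le e^{1/2}.
$$

By the Cauchy–Schwarz inequality, $\mathbb P(X>0)\ge e^{-1/2}>1/2$. ■

**Theorem 1.** Algorithm 1 always returns an exact ℓ-SE. Its expected communication is

$$
O\big(d^2L^2(N\log N)^{d/(d+1)}\big)\ \text{bits}. \qquad\square
$$

*Proof.* By Lemmas 1 and 2, it suffices to show that $O(d^2\Lambda^d)$ slabs are read or sampled in expectation. If $\epsilon\ge1$, this follows from $N\le\Lambda^{d+1}\le4d\Lambda^d$. Assume $\epsilon<1$.

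A *core* is a set $Q$ containing at most one slab from each market. Let $v(Q)$ be the least finite box value $v$ with the following property: with probability at least $1/2$, an $\epsilon$-sample contains $B\setminus Q$ for some box $B\supseteq Q$ with $\operatorname{val}(B)\le v$. Put $v(Q)=+\infty$ if there is no such value. These thresholds depend only on the game.

There are at most $(2N+2)^d$ cores. Therefore, except with probability $(2N+2)^d2^{-m}\le1/N$, the initial samples satisfy:

$(\ast)$ For every core $Q$ with $v(Q)<\infty$, some box $B\supseteq Q$ with $\operatorname{val}(B)\le v(Q)$ has all slabs of $B\setminus Q$ sampled.

Assume $(\ast)$, and suppose that the family $\mathcal V$ of boxes chosen in (S1) has more than $\Lambda^d$ members. Write $\mathcal V_Q$ for those containing $Q$. Choose a core $Q$, maximal under inclusion, with

$$
|\mathcal V_Q|\ge\Lambda^{-|Q|}|\mathcal V|.
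$$

Then $|\mathcal V_Q|\ge2$. By maximality, $|\mathcal V_{Q\cup Z}|<\Lambda^{-|Z|}|\mathcal V_Q|$ for every nonempty $Z$ disjoint from $Q$.

Let $B^k$ be the first box chosen in $\mathcal V_Q$. Removing it discards at most half of $\mathcal V_Q$. Hence the family $\{B\setminus Q:B\in\mathcal V_Q,\ B\ne B^k\}$ satisfies the hypothesis of Lemma 3. We apply that lemma with this family fixed and a fresh sample. All the boxes involved have value below $\operatorname{val}(B^k)$, so

$$
v(Q)<\operatorname{val}(B^k).
$$

However, the slabs of $Q$ had been read when $B^k$ was chosen. By $(\ast)$, a box of value at most $v(Q)$ was then known. This contradicts (S1).

Thus, under $(\ast)$ there are at most $\Lambda^d$ iterations, each reading at most $4d$ slabs. The initialization samples at most $3Nm\epsilon=O(d^2\Lambda^d)$ ranks in expectation. Failure of $(\ast)$ adds at most $3N\cdot(1/N)$ to the expectation. ■

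## IV. A lower bound via a hidden path

Fix an even integer $a\ge18$, and let $\sigma$ be a large power of two. Set

$$
n=\sigma^a,\qquad K=7a,\qquad P=n^5=2^\ell,\qquad T=n/\sigma^{15},\qquad M=T\ell .
$$

Asymptotic statements refer to $\sigma\to\infty$. Constants may depend on $a$, except those in $O(a)$ and $O(a^3)$.

### A. Storing a path in a short string

A *key* is a pair $(k,p)$ of integers with $0\le k<n$ and $0\le p<P$. There are $n^6$ keys, each with $6a$ digits in base $\sigma$. A *path* is a sequence of keys $(k,p_k)$, $1\le k\le M$, with

$$
p_0=0,\qquad p_k=(2p_{k-1}+\xi_k)\bmod P,\qquad \xi_k\in\{0,1\}. \tag{3}
$$

Its $i$-th *segment*, $1\le i\le T$, consists of the keys with $(i-1)\ell<k\le i\ell$. There are at most $TP^2\le n^{11}$ possible segments.

A random path has independent uniform bits $\xi_k$. Since $p_k$ records the last $\ell$ bits, it is uniform for $k\ge\ell$. Moreover, segment $i$ is independent of the collection of all segments other than $i-1$, $i$ and $i+1$.

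Consider strings $z$ of $Kn$ bits, indexed by *cells* in $\{1,\dots,K\}\times\mathbb Z_n$. A public map $h$ assigns to each key $q$ the $K$ cells $(j,h_j(q))$. We use the following terms:

- A key is *marked* if $z$ equals one on all its cells.
- The string $z$ is *admissible* if the marked keys with $1\le k\le M$ are exactly those of one path, and this path has $p_M\ne0$.
- A set of cells *exposes* a segment if it contains at least $a$ of the cells of its keys.

The *planted distribution* draws a random path and sets all its cells to one. Every other bit is independently one with probability $1/\sigma$.

**Lemma 4.** There is a map $h$ such that:

(i) any fixed set of at most $T$ cells exposes segment $i\ge2$ of a random path with probability at most $M/P$;

(ii) a planted string is admissible with probability $1-o(1)$.

It is computed from the digits of a key by affine operations and $O(a^3)$ lookups in tables of at most $n\sigma$ entries. □

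*Proof.* Put $\kappa=n/\sigma^{14}\ge M+1$. We first construct a $\kappa$-wise independent uniform map into $\mathbb Z_n^K$, by the recursion of [17].

Call a map on digit strings *separating* if every nonempty set of at most $\kappa$ strings has a cell used by exactly one of them. A $\kappa$-wise independent uniform map on at most $n^6$ strings is separating with probability $1-o(1)$. Indeed, if $r\le\kappa$ strings have no such cell, then at least $Kr/2$ of their cells repeat an earlier one. This has probability at most $2^{Kr}(\kappa/n)^{Kr/2}$, and

$$
\sum_{r\ge1}n^{6r}\,2^{Kr}\sigma^{-7Kr}=o(1).
$$

Start with a constant map on the empty string. Given a separating map $h'$ on strings of one length, define a map on strings with one more digit $\delta$ by

$$
h''(q,\delta)=\sum_{j=1}^K R_j\big(h'_j(q),\delta\big)\bmod n,
$$

where the entries of the tables $R_j$ are independent and uniform in $\mathbb Z_n^K$.

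In any nonempty set of at most $\kappa$ extended strings, some prefix has a cell used by no other prefix. A string with that prefix then uses a table entry used by no other string. Its value is uniform and independent of the other values. Removing it and repeating shows that $h''$ is $\kappa$-wise independent and uniform.

We fix the tables so that $h''$ is separating and continue, leaving only the last of the $6a$ stages random. Each stage uses $K^2$ scalar tables and $K$ tables for reduction modulo $n$.

(i) Fix a set of $T$ cells and $T$ segments with disjoint keys. These segments are exposed independently, each with probability at most $(\ell KT/n)^a\le n^{-14}$. There are at most $n^{2T}$ choices of cells and $n^{11T}$ choices of segments. Hence, except with probability $n^{-T}$, no set of at most $T$ cells exposes $T$ disjoint segments.

For such an $h$ and a given set of cells, take a maximal disjoint family of exposed segments. It has fewer than $M$ keys, and every exposed segment contains one of them. A random segment $i\ge2$ contains a given key with probability at most $1/P$. This gives (i).

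(ii) The cells of a key outside the path are independent of those of the path. Such a key is therefore marked with probability at most $(1/\sigma+M/n)^K\le(2/\sigma)^K$. Now $n^6(2/\sigma)^K=o(1)$ and $\mathbb P(p_M=0)=1/P$. By Markov's inequality, some choice of $h$ satisfies both (i) and (ii). ■

We fix this map. The *endpoint problem* is to output $p_M$ when $z$ is admissible. Any output is accepted on other strings.

**Lemma 5.** A randomized algorithm that solves the endpoint problem with probability at least $0.6$ on every input must query at least $T-K$ bits in the worst case. □

*Proof.* By Lemma 4(ii) and averaging, it suffices to show that a deterministic algorithm with fewer than $T-K$ queries finds the planted endpoint with probability $o(1)$. After it outputs $p$, let it also query the $K$ cells of $(M,p)$. It makes fewer than $T$ queries in total.

Let $\tau_i$ be the first time at which the queried cells expose segment $i$, with $\tau_i=\infty$ if this never happens, and put $\tau_{T+1}=\infty$. Success implies $\tau_T<T$. For $2\le i\le T$, define

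$$
E_i=\{\tau_i<\infty,\ \ \tau_i\le\tau_{i-1},\ \ \tau_i\le\tau_{i+1}\}.
$$

If $\tau_T<\infty$ and no $E_i$ occurs, backward induction gives $\tau_T>\tau_{T-1}>\dots>\tau_1\ge1$, so $\tau_T\ge T$. Success therefore implies some $E_i$.

Let $z'$ be generated like $z$, but without planting segments $i-1$, $i$ and $i+1$. Condition on the whole path. The bits of each string are then independent, and their laws differ only on cells of these three segments.

The event $E_i$ is decided by the queries and answers up to time $\tau_i$. On $E_i$, at most $3a$ cells of the three segments have been queried by that time. Each such cell contributes a likelihood ratio of at most $\sigma$ between $z$ and $z'$. Summing over these stopped runs and averaging over the path gives

$$
\mathbb P(E_i)\le\sigma^{3a}\,\mathbb P(\text{the queries made on }z'\text{ expose segment }i).
$$

The string $z'$ is independent of segment $i$. Lemma 4(i) thus yields $\mathbb P(E_i)\le n^3M/P$. The success probability is at most $Tn^3M/P=\ell\sigma^{-30}=o(1)$. ■

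To pass from queries to communication, we recall the inner-product case of the randomized lifting theorem in [18].

**Lemma 6** ([18]). There are constants $c_0,c_1>0$ such that the following holds for all large $\mu$ and all $\beta\ge c_0\log\mu$. Suppose that a search problem on $\{0,1\}^\mu$ needs $R$ queries for success probability $0.6$. Two parties hold $\mu$ vectors each in $\{0,1\}^\beta$, and $z_i$ is the inner product modulo two of their $i$-th vectors. Every public-coin protocol that solves the problem on $z$ with probability at least $2/3$, for all inputs, exchanges at least $c_1\beta(R-c_0)$ bits. □

We call the parties Alice and Bob, and take $\mu=Kn$ and $\beta=\lceil c_0\log(Kn)\rceil$. By Lemmas 5 and 6, they need $\Omega(T\log n)$ bits to find the endpoint.

### B. Followers as gates

A *circuit* on a box $\mathcal Y_0$ is a sequence of gates $v_g=\phi_g(\zeta_g)$, $1\le g\le G$. Each $\zeta_g$ is a public affine function of $y$ and of earlier gate values. Each $\phi_g:\mathbb R\to\mathbb R$ is continuous and piecewise affine, with a public list of possible breakpoints. The function $\phi_g$ itself is public, or known only to Alice, or known only to Bob.

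The output $F(y)$ is a linear combination of gate values. We keep $G$ fixed. All coefficients, slopes, breakpoints and bounds on $y$ are $O(\log N)$-bit numbers.

**Lemma 7.** A circuit with at most $N/2-2G$ listed breakpoints is realized by a linear-quadratic game with $N$ followers, at most $2G+1$ markets, no coupling constraints and $L=O(\log N)$. Specifically:

(i) the followers have a unique equilibrium, continuous in $y$, at which $J_0=y_1F(y)$;

(ii) their pseudo-gradient is $1/3$-strongly monotone and $7/3$-Lipschitz;

(iii) each follower's data are known to Alice or to Bob, and $C$ is strictly triangular;

(iv) a follower is *biactive*, that is, has an active bound with zero multiplier, only if its gate is evaluated at a listed breakpoint. A gate $\zeta^+$ uses a single follower. □

*Proof.* There is a public integer $Z=N^{O(1)}$ with $|\zeta_g|<Z$ for all gates and inputs. Add breakpoints at $-Z-1$ and $-Z$ to represent the affine part. On $(-Z,Z)$, we can then write

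$$
\phi_g(\zeta)=\sum_r\alpha_r(\zeta-\chi_r)^+.
$$

Let $H=N^{O(1)}$ be a public power of two with $|\alpha_r|\le H/2$ throughout. Let $\theta<1$ be a power of two, to be chosen.

Create two markets with price $-\theta^g\zeta_g$. For each $r$, put in both a follower with $c_i=-\theta^g\chi_r$ and $u_i=4Z$. Give it slope $w_i=1+\alpha_r/H$ in the first market and $w_i=1$ in the second. The upper bounds are never reached, so by (1) the two demands differ by $\theta^gv_g/H$. For a gate $\zeta^+$, use instead one market with one follower of slope one.

Each price is thus affine in $y$ and in earlier aggregates, and its constant term can be moved into the $c_i$. Padding with strictly inactive followers in one extra market gives exactly $N$ followers. This proves (i), (iii) and (iv).

Every entry of $C$ is at most $\theta N^{O(1)}$ in absolute value. We can therefore choose $\theta=N^{-O(1)}$ with $N\|C\|\le1/3$. The pseudo-gradient matrix is $\operatorname{diag}(1/w_i)$ plus a matrix of norm at most $N\|C\|$. Since $1/w_i\in[2/3,2]$, this proves (ii). ■

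### C. The cost of the leader

Given an admissible string, we turn its path into a curve $\gamma$. Put $\gamma=0$ up to time $P^2$, and $\gamma=p_M$ from time $(M+1)P^2$ on. During $[kP^2,(k+1)P^2]$, $1\le k\le M$, the curve waits at $p_{k-1}$ until time $kP^2+p_{k-1}P$. It then moves at unit speed to $p_k$ and stays there. Thus $\gamma$ is 1-Lipschitz, integer at integer times, and affine between them.

Write $y=(t,r)$, and set

$$
\bar t=(M+1)P^2+\tfrac38,\qquad \mathcal Y_0=[1,\bar t+2]\times[0,P],\qquad y^\ast=\big(\bar t,\ p_M+\tfrac38\big).
$$

With $e=r-\gamma(t)-\frac38$ and $\omega=\min\{1,\bar t-t\}$, define

$$
\begin{aligned}
V&=-1+(2e-\omega)^++(-2e-\omega)^+,\\
U&=t-1+\frac{|r-3/8|}{2P},\qquad\qquad F=\min\{1,U,V\}.
\end{aligned} \tag{4}
$$

The function $V$ forms a valley along the curve, with a floor that closes at $y^\ast$. The function $U$ directs points on the edge $t=1$ toward the valley.

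**Lemma 8.** The point $y^\ast$ is the only Clarke-stationary point of $\varphi(t,r)=tF(t,r)$ on $\mathcal Y_0$. □

*Proof.* Fix $y\ne y^\ast$. The set $\partial\varphi(y)$ lies in the convex hull of the gradients of the full-dimensional pieces adjacent to $y$. These pieces are of three kinds.

1. *Side pieces.* Here $F=U$, or $F=V$ with exactly one positive part in use. In the first case $t\le2$, so $\gamma(t)=0$, and $U\le V$ forces $e\ne0$. In the second case, $e=0$ would force $\omega=0$ and hence $y=y^\ast$. In both cases $\partial_r\varphi$ is nonzero and has the sign of $e$.
2. *Rising pieces.* Here $F=1$, or $F=-1-2\omega$ with $t\ge\bar t$. Then $\partial_r\varphi=0$ and $\partial_t\varphi>0$. No such piece is adjacent to the edge $t=1$, where $U<1$.
3. *The floor.* Here $F=-1$ and the gradient is $(-1,0)$. It is not adjacent to the edge $t=\bar t+2$. It meets a rising piece only at $y^\ast$.

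Suppose that a convex combination of these gradients, plus a normal vector to $\mathcal Y_0$, is zero. Since $0<\gamma+3/8<P$, a nonzero $r$-component of the normal also has the sign of $e$. Hence all side pieces have weight zero.

The remaining pieces are all rising, or only the floor. Cancelling their $t$-component requires $t=1$ in the first case and $t=\bar t+2$ in the second. Both have been excluded.

So no point other than $y^\ast$ is stationary. A global minimizer exists and is stationary, and must therefore be $y^\ast$. ■

**Lemma 9.** There is a circuit with $O(a^3)$ gates and $O(n\sigma)$ breakpoints that outputs $F$ whenever the inputs of Alice and Bob define an admissible string. Moreover:

(i) only $O(a)$ gates are private, and their arguments are public functions of $y$;

(ii) at $y^\ast$, exactly two gates are evaluated at listed breakpoints. Both have the form $\zeta^+$, and near $y^\ast$ their arguments are affine in $y$ with gradients $(1,2)$ and $(1,-2)$. □

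*Proof.* We build the circuit in four steps and then check (ii).

*Step 1: integer operations.* An integer table is one gate. Make it constant within $3/8$ of each integer, interpolate between these intervals, and extend it by constants outside its range. A comparison of integers is such a gate with two breakpoints, and comparisons implement Boolean operations.

Suppose that $\zeta$ is within $3/8$ of an integer in $[0,\sigma^k)$. The leading digit of that integer is a staircase function of $\zeta$ with fewer than $2\sigma$ breakpoints. Subtracting its contribution and repeating gives all digits, and hence the nearest integer, in $k$ gates. We only need $k=O(a)$. Rounding $\rho/2-1/4$ gives $\lfloor\rho/2\rfloor$ for a nonnegative integer $\rho$.

All these gates have their breakpoints at distance $3/8$ from the integers. They return integers on integer arguments, including arguments out of range.

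*Step 2: testing a key.* Compute its $K$ cells by Lemma 4. Split the $\beta$-bit vectors into blocks of at most $\frac12\log n$ bits. The number of blocks is bounded by an absolute constant. For each cell and block, one private gate returns Alice's block and another returns Bob's. A public table with $n$ entries gives their inner product. One more table gives the parity of the sum over blocks. This decides whether the key is marked, with $O(a^3)$ gates of which $O(a)$ are private. For $k=0$, we instead declare $(0,p)$ marked exactly when $p=0$.

*Step 3: testing whether $\gamma(\tau)=\rho$ for integers $\tau,\rho$.* Let $k=\lfloor\tau/P^2\rfloor$, clipped to $[1,M]$. If $\gamma(\tau)=\rho$, the curve is waiting at $p_{k-1}$, is moving, or has reached $p_k$. By (3) and the timing of the move,

$$
p_{k-1}\in\big\{\rho,\ \ \lfloor\tau/P\rfloor-kP,\ \ \lfloor\rho/2\rfloor,\ \ \lfloor\rho/2\rfloor+P/2\big\}.
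$$

For each of these four candidates $p$, and each of its two successors $p'$ under (3), test that $(k-1,p)$ and $(k,p')$ are in range and marked. Test also that the move from $p$ to $p'$ is at position $\rho$ at time $\tau$. This last condition is a fixed Boolean combination of linear inequalities. By admissibility, some pair passes exactly when $\gamma(\tau)=\rho$. All the keys tested are public functions of $(\tau,\rho)$.

*Step 4: real arguments.* For $\iota\in\{0,1\}^2$, put

$$
\Delta_1=\operatorname{dist}(t,\iota_1+2\mathbb Z),\qquad \Delta_2=\operatorname{dist}(r,\iota_2+2\mathbb Z),\qquad
\eta=16\big(\Delta_1-\tfrac12\big)^++32\big(\Delta_2-\tfrac12\big)^+.
$$

Each distance is computed exactly by composing the maps $\operatorname{dist}(\cdot,2\sigma^j\mathbb Z)$ for decreasing $j$. This takes $O(a)$ gates, each with $O(\sigma)$ integer breakpoints on the range of its argument.

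If $\Delta_1,\Delta_2\le3/4$, rounding $(t-\iota_1)/2$ and $(r-\iota_2)/2$ gives the nearest integer point $(\tau,\rho)$ of parity $\iota$. Apply Step 3 to the 27 integer points with $|\tau'-\tau|\le1$ and $|\rho'-\rho|\le4$, and encode the answers as an integer $q$. This code determines whether $|\gamma(\tau)-\rho|\le3$. If so, it also determines $\gamma-\rho$ on $[\tau-1,\tau+1]$.

Hence one public gate $\psi$, with a bounded number of integer breakpoints, satisfies

$$
\psi(4q+t-\tau)=
\begin{cases}
\gamma(t)+\frac38-\rho,&|\gamma(\tau)-\rho|\le3,\\
5,&\text{otherwise}.
\end{cases}
$$

Put $\hat e=r-\rho-\psi(4q+t-\tau)$ and

$$
V_\iota=-1+(2\hat e-\omega+\eta)^++(-2\hat e-\omega+\eta)^+.
$$

There are three cases.

- If some $\Delta_j>3/4$, then $\eta>4$. Whatever the rounding gates return, $V_\iota\ge-1+2\eta-2\omega>1$.
- If both distances are at most $3/4$ and $|\gamma(\tau)-\rho|\le3$, then $\hat e=e$. Thus $V_\iota\ge V$, with equality when $\eta=0$.
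- If both distances are at most $3/4$ and $|\gamma(\tau)-\rho|\ge4$, then $|\hat e|>2$ and $|e|>2$. Thus $V_\iota>1$ and $V>1$.

At every point, some $\iota$ has $\eta=0$. Therefore

$$
F=\min\{1,U,V_{00},V_{01},V_{10},V_{11}\}.
$$

We compute this minimum using $\min\{\zeta,\zeta'\}=\zeta-(\zeta-\zeta')^+$ and a final identity gate. The size bounds and (i) follow from the construction.

(ii) At $y^\ast$, each $\Delta_j$ is $3/8$ or $5/8$. The rounding gates have arguments within $5/16$ of integers, and the gates of Steps 2 and 3 have integer arguments. The distance gates and $\psi$ have noninteger arguments. None of these is at a breakpoint. Neither are the gates for $\eta$, $\omega$ and $U$, the last because $p_M\ne0$.

Moreover, $\hat e=\omega=0$ for all $\iota$, and the four values of $\eta$ are $0,2,4,6$. So the $V_\iota$ equal $-1,3,7,11$, while $U>11$, and the final minimum has no ties. Only the two positive parts in the copy with $\eta=0$ are at breakpoints. Near $y^\ast$ their arguments are $\pm2(r-p_M-3/8)+t-\bar t$. ■

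### D. Communication analysis

**Theorem 2.** For every even $a\ge18$, there is $d=O(a^3)$ with the following property. For all large $N$, there is a family of linear-quadratic games with common public data, $N$ followers, $d$ markets, $n_0=2$, $L=O(\log N)$ and no coupling constraints, such that in each game:

(i) the followers' pseudo-gradient is $1/3$-strongly monotone and $7/3$-Lipschitz;

(ii) the leader's equilibrium cost has exactly one Clarke-stationary point $y^\ast$, which gives the unique ℓ-SE and the unique SE;

(iii) the MPCC-LICQ holds at this equilibrium.

Every semi-decentralized protocol that finds $y_2^\ast$ to within $1/3$, with probability at least $2/3$ on each game of the family, uses

$$
\Omega\big(N^{1-16/a}\big)\ \text{bits}. \qquad\square
$$

*Proof.* Choose the largest $\sigma$ for which Lemma 7 realizes the circuit of Lemma 9 with $N$ followers. Then $N=\Theta(\sigma^{a+1})$. The family consists of the games whose private inputs define admissible strings, with $y^0=(1,0)$.

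Statement (i) is Lemma 7(ii). Since the followers' equilibrium is unique and continuous, ℓ-SEs correspond to local minimizers of $tF$. Statement (ii) follows from Lemma 8.

For (iii), Lemmas 7(iv) and 9(ii) give exactly two biactive complementarity pairs. No bound on $y$ is active. Take the followers' stationarity equations and one active constraint from each complementarity pair. Since $C$ is strictly triangular, these equations determine all follower variables and multipliers as affine functions of $y$. After this elimination, the two remaining active constraints have gradients that are nonzero multiples of $(1,2)$ and $(1,-2)$. Hence all active gradients are independent.

Now let a protocol use at most $R$ bits on the family. Alice and Bob each simulate the leader, and divide the followers according to Lemma 7(iii). They compute $\pi^0$ gate by gate with $O(\log N)$ bits. In each round they exchange their partial sums modulo $2^\nu$. They stop if the budget $R$ is exceeded, so they exchange at most $2R+O(\log N)$ bits on every input.

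On admissible inputs, $y_2^\ast=p_M+3/8$, so a successful run determines $p_M$. Lemmas 5 and 6 give $R=\Omega(T\log n)$. Finally,

$$
T=\sigma^{a-15}=\Theta\big(N^{1-16/(a+1)}\big).
$$

This proves the bound. ■

**Theorem 3.** There is an absolute constant $c$ such that the following holds for every sufficiently large fixed $d$. Let $L=\lceil c_d\log N\rceil$, with $c_d$ a sufficiently large constant. The number of bits needed in the worst case to compute an ℓ-SE of the games in §II, with success probability $2/3$, lies between

$$
\Omega\big(N^{1-c/d}\big)\qquad\text{and}\qquad\tilde O\big(N^{1-1/(d+1)}\big). \qquad\square
$$

*Proof.* The upper bound follows from Theorem 1 and Markov's inequality.

For the lower bound, keep only the markets of the private gates in Theorem 2, together with the padding market. By Lemma 9(i), there are $O(a)$ of them, and their prices are public continuous functions of $y$. We take these functions as $\Pi$. The public gates express $tF$ as a continuous function of $y$ and the remaining aggregates, which we take as $J_0$.

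The equilibrium cost is unchanged, so the same reduction gives $\Omega(N^{1-16/a})$ bits. It remains to choose $a$ proportional to $d$, leaving any extra markets empty. ■

**Remark 1.** The lower bounds count only the bits exchanged between two groups of followers. They therefore apply to any communication architecture that separates these groups, and they remain valid when broadcasts are free. □

**Remark 2.** In Theorem 2, the range of $y_2$ has length at most $N^5$. The bound thus applies already at relative accuracy $N^{-5}/3$. In particular, no method with polylogarithmic messages converges linearly to an ℓ-SE with constants independent of $N$. This is consistent with guarantees polynomial in the inverse accuracy for approximate stationarity, such as those in [5]. □

## V. The trade-off between optimality and communication

Finally, we show that the saving in Theorem 1 requires both local optimality and shared prices. We use the set-disjointness bound [19]: deciding with bounded error whether two privately held strings $\alpha,\alpha'\in\{0,1\}^\mu$ have a common one takes $\Omega(\mu)$ bits.

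**Proposition 1.** Each of the following tasks needs $\Omega(N)$ bits, with $L=O(\log N)$:

(i) computing a global SE of a linear-quadratic game with $n_0=1$ and $d\le5$;

(ii) computing an ℓ-SE with $n_0=2$ and an aggregate of bounded dimension, if each follower may face its own public affine function of $y$ as a price. □

*Proof.* Let $\phi$ be the piecewise affine interpolation on $[0,\mu]$ of $\phi(0)=1$ and $\phi(k)=3-2\alpha_k-2\alpha_k'$. It is the sum of a function known to Alice and one known to Bob. It takes a negative value exactly when the strings intersect, and otherwise $\phi\ge1$.

(i) Lemma 7 realizes the cost $y\phi(y)$ on $[1,\mu]$ with two gates and $N=O(\mu)$. If the strings intersect, a global minimizer has negative cost. One of its neighboring integers is then a common one, which the parties check with four more bits.

(ii) On $[1,2]\times[0,1]$, put $\varrho=y_1-1+y_2$ and $F=\varrho\,\phi(\mu y_2/\varrho)$, with $F(1,0)=0$. This is a linear combination of $\varrho$ and the functions $(\mu y_2-k\varrho)^+$, $0\le k<\mu$. As in Lemma 7, it is a multiple of the difference of two aggregates of $O(\mu)$ followers, now with individual prices. Let $J_0=y_1F$.

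If the strings are disjoint, $J_0$ increases strictly along every ray from $(1,0)$, so this corner is the only ℓ-SE. Otherwise $J_0$ is negative along some ray, and the corner is not an ℓ-SE. Hence any exact ℓ-SE decides disjointness. ■

## VI. Conclusion

For aggregative games with $d$ shared prices and box-constrained followers, an exact local Stackelberg equilibrium costs $N^{1-\Theta(1/d)}$ bits. The leader can find one after reading a vanishing fraction of the demand curves, whereas a global equilibrium needs linear communication. This saving cannot be improved to polylogarithmic communication, even with well-conditioned followers, two leader variables and a single regular stationary point.

The exact exponent for each $d$ remains open. For linear-quadratic games, our bounds place it between $1-O(d^{-1/3})$ and $1-1/(d+1)$.
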